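# Exact Super-Resolution of Random Binary Signals at the Shannon Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies the recovery of $N$ independent Bernoulli($p$) bits from the $M$ lowest Fourier coefficients of their convolution with a known filter. On the exponential scale, no sampler or decoder tolerates noise above $e^{-H_pN/M}$, where $H_p$ is the entropy of one bit. We prove that a sequential decoder attains this exponent in polynomial time. The result is asymptotic. It assumes a fixed $p$, a compression ratio between $(\log N)^4$ and $N^{0.4}$, and a filter of length at most $N^{0.9}$ whose in-band gain is not exponentially small. All bits are recovered with probability at least $1-1/N$, even under adversarial noise. The sampler is neither random nor adapted to the filter, and for a sharp low-pass filter it can be a uniform downsampler.**

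***Index Terms*—Binary signals, compressed sensing, extreme compression, Shannon limit, sequential decoding, super-resolution.**

## I. Introduction

A binary signal can be identified from far fewer real measurements than it has nonzero entries, provided that the measurements are precise. In this extreme compression regime, the relevant resource is the total number of reliable digits. In spike deconvolution, deblurring and faster-than-Nyquist signaling [13], only a narrow band of low frequencies survives the filter. How precisely must this band be measured, and can the signal be found efficiently at that precision?

Sarangi and Pal [1] showed that a sequential decoder needs only one noiseless measurement if the sampler is tailored to the filter. Their design creates superincreasing weights, and they left noise resilience and dynamic range for future work. Their guarantees for uniform sampling need a decaying filter [2], or a first-order autoregressive filter and a table of size exponential in the compression ratio [3].

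Other approaches give up part of the goal. Convex relaxations with random matrices [4], [5] do not reach extreme compression. For Gaussian matrices, sharp thresholds are attained by exhaustive search [6], while lattice reduction [7] uses on the order of $N^2$ digits. Spatial coupling [8] needs a specially designed random matrix. For low-pass data, the stability theory of [9], [10] requires separation or few spikes per resolution cell, and [11], [12] develop integer programming and lattice methods. To our knowledge, no efficient exact decoder was known to work at the information-theoretic noise exponent for low-pass measurements.

**Our contributions:** For a random binary signal, and under the restrictions in the abstract, we show that plain low-pass measurements permit exact recovery in polynomial time at the optimal noise exponent. The proof has two parts.

(i) An entropy argument shows that the measurements leave only $o(m)$ uncertainty in a window of $m$ symbols. This alone gives neither exact recovery nor a fast algorithm, since it allows $e^{o(m)}$ competitors that differ from the signal in few places.

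(ii) We amplify this bound to one that is proportional to the number of differing places. The amplification controls the entire search tree of the decoder, and it is the main new step.

Several ingredients are borrowed. The receiver combines a causal equalizer in the spirit of [14] with the M-algorithm [15]. Pareto-type work estimates are classical for tree codes [16]. Part (i) follows the entropy approach to self-similar measures of Hochman [17] and Breuillard and Varjú [18], and uses the inequality of [19]. That theory, including its recent advances [20], treats a fixed dimension, whereas here the effective dimension grows. Lemma 2 is in the tradition of [21]. Part (ii) uses conditionally independent copies as in [22], and reverse hypercontractivity [23].

**Notations:** Logarithms are natural. $H$ and $I$ denote entropy and mutual information, and $H_p=-p\log p-(1-p)\log(1-p)$. Sequences start at index $0$ and are identified with power series in $\zeta$, so that $fd$ is a convolution. The first $m$ entries of $d$ form $d_{<m}$, and $\hat d(\theta)=d(e^{-i\theta})$. The *weight* of a sequence is its number of nonzero entries.

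## II. Extreme Compression With Low-Pass Samplers and Polynomial-Time Recovery

Fix $p\in(0,1)$ and $\epsilon\in(0,1)$. Let $x\in\{0,1\}^N$ have the Bernoulli($p$) product law $\mu$. Let $h$ be a known real filter of length at most $N^{0.9}$ with $\|h\|_1\le1$. We observe
$$z=\mathbf\Phi\mathbf Hx+w\in\mathbb R^M. \tag{1}$$
Here $\mathbf H\in\mathbb R^{P\times N}$ is the zero-padded convolution matrix of $h$, with $N+N^{0.9}\le P\le N+2N^{0.9}$. Throughout, $M$ is odd and the compression ratio $b=P/M$ satisfies
$$(\log N)^4\le b\le N^{0.4}. \tag{2}$$
We begin with the standard counting bound.

*Theorem 1:* Let $\mathbf\Phi$ be any matrix with rows of norm at most one. Let $w$ be white Gaussian noise of standard deviation $\sigma\ge e^{-(1-\epsilon)H_pb}$. Then the probability that any decoder recovers $x$ tends to zero as $N\to\infty$.

*Proof:* With probability $1-o(1)$, we have $\mu(x)\le e^{-(1-\epsilon/2)H_pN}$. The entries of $\mathbf\Phi\mathbf Hx$ are bounded by $\sqrt N$, so the conditional densities of $z$ satisfy $\int\max_x p(z|x)\,dz\le(1+\sqrt N/\sigma)^M$. The success probability is at most $o(1)$ plus the product of these two bounds. The product tends to zero because $M\log N=o(N)$. ∎

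From now on, the rows of $\mathbf\Phi$ are the $M$ orthonormal real sinusoids of length $P$ with the lowest frequencies. Thus $z$ consists of the noisy discrete Fourier coefficients of $h*x$ at frequencies $|\theta|<\pi/b$. Assume that
$$\gamma:=\min\{|\hat h(\theta)|:\ |\theta|\le(1-\epsilon/4)\pi/b\}>0 .$$

*Theorem 2:* There are $C$ and $N_0$, depending only on $p$ and $\epsilon$, such that the following holds for $N\ge N_0$ under (2). With probability at least $1-1/N$ over $x$, Algorithm 1 returns $x$ exactly for every noise vector with
$$\|w\|_2\le\gamma\,e^{-(1+\epsilon)H_pb}. \tag{3}$$
Once its filter coefficients are tabulated, it uses at most $N^C$ arithmetic operations.

The exponents in Theorems 1 and 2 match whenever $\gamma=e^{-o(b)}$. This includes every fixed filter with $\hat h(0)\ne0$. It also includes filters that suppress everything outside the measured band, and for these uniform sampling suffices.

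*Corollary 1:* Let $b$ be an integer and $\varsigma=\gamma e^{-(1+2\epsilon)H_pb}$. Suppose that $|\hat h(\theta)|\le\varsigma$ for $\pi/b\le|\theta|\le\pi$. Then the conclusion of Theorem 2 holds when the data are the $M$ samples $(h*x)_{bm}$, $0\le m<M$, each with an error of at most $\varsigma$.

*Proof:* Take the unnormalized $M$-point Fourier transform of the samples and multiply by $b/\sqrt P$. This gives the required Fourier coefficients, with aliasing and noise of total norm at most $N^2\varsigma$. By (2), this error satisfies (3) for large $N$. ∎

### A. Sequential List Decoding and Performance Guarantees

Put
$$a=(1+\epsilon/3)H_p,\qquad n=\lceil(\log N)^{2.5}\rceil,\qquad G(\zeta)=\exp\Big(a\,\frac{1+\zeta}{1-\zeta}\Big).$$
The first lemma, proved in Appendix A, turns the data into a causal convolution with bounded error. On short windows, this convolution controls the fixed filter $G$.

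*Lemma 1:* There is a constant $\tau=\tau(p,\epsilon)$ such that the following holds for large $N$. There are a causal sequence $f$, depending only on $(p,\epsilon,b)$, and a linear map $z\mapsto y\in\mathbb R^P$ such that, for all binary $x$ and all $w$ obeying (3),
$$|y_j-(fx)_j|\le\tau,\qquad 0\le j<P. \tag{4}$$
Moreover, every real sequence $d$ satisfies
$$\|(Gd)_{<m}\|_2\le2m^3\|(fd)_{<m}\|_\infty,\qquad 1\le m\le n. \tag{5}$$

**Algorithm 1: Sequential List Decoding.**

**Input:** $y$, $f$, tolerance $\tau$, depth $n$, list size $K$. **Output:** $\hat x\in\{0,1\}^N$.

For $j=0,\dots,N-1$:

1. Start with a list containing the empty word.
2. For $\ell=1,\dots,n$:
   - Replace each word by its two one-bit extensions. Append only $0$ if $j+\ell>N$.
   - Delete each word $u$ with $|y_{j+\ell-1}-(fu)_{\ell-1}|>\tau$.
   - Keep at most $K$ words, those with the largest $\mu(u)$.
3. Let $\hat x_j$ be the first bit of a most probable remaining word, or $0$ if none remains.
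4. Subtract $\hat x_jf_i$ from $y_{j+i}$ for $0\le i<P-j$.

If a wrong word passes the tests, its difference from the true word, read from the first error onward, lies in
$$\mathcal D_\ell=\{v\in\{0,\pm1\}^\ell:\ v_0\ne0,\ \|(fv)_{<\ell}\|_\infty\le2\tau\}$$
for some $\ell$. With $\mu=0$ on non-binary words, the relative prior mass of these competitors is
$$\Lambda_\ell(x)=\sum_{v\in\mathcal D_\ell}\frac{\mu(x+v)}{\mu(x)},\qquad x\in\{0,1\}^\ell .$$

*Theorem 3:* There are $\lambda\in(0,1)$ and $c,C>0$, depending only on $p$ and $\epsilon$, such that (5) implies
$$\mathbb E\,\Lambda_\ell(x)^\lambda\le C\exp(-c\,\ell^{0.45}),\qquad1\le\ell\le n .$$

*Proof of Theorem 2:* For the analysis only, extend $x$ by fresh random bits. Competitors agree with the true word at positions $\ge N$, so their probability ratios are unaffected. Write $\Lambda_{j,\ell}=\Lambda_\ell(x_j,\dots,x_{j+\ell-1})$. Theorem 3, the subadditivity of $u\mapsto u^\lambda$, and Markov's inequality show that
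$$\sum_{j<N}\sum_{\ell\le n}\Lambda_{j,\ell}\le N^{3/\lambda},\qquad\max_{j<N}\Lambda_{j,n}<1, \tag{6}$$
except with probability $O(N^{-2})+CNe^{-c(\log N)^{1.125}}\le1/N$. This event does not involve the noise.

Take $K=\lceil N^{3/\lambda}\rceil+1$, assume (6), and suppose that $\hat x_{<j}=x_{<j}$. By (4), the true word passes every test. By the first bound in (6), at each depth at most $K-1$ other passing words are at least as probable. Hence the true word stays on the list. By the second bound, it is more probable than every surviving word with a wrong first bit. So $\hat x_j=x_j$, and induction gives $\hat x=x$. The work is polynomial in $N$ and $K$. ∎

### B. Bounding the Mass of Competing Words

We need two facts about $G$, proved in Appendices B and C.

*Lemma 2:* There is $r_0=r_0(a)$ such that, for $r\ge r_0$, every $d\in\mathbb Z^r$ with $d_0\neq0$ and $\|(Gd)_{<r}\|_2\le r^5$ has weight greater than $4r^{0.45}$.

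*Lemma 3:* Let $\nu$ be a law on $\mathbb Z$ with finite variance and $H(\nu)<a$. There is a sequence $\delta_m\to0$ with the following property. If $X$ and $X'$ both have law $\nu^{\otimes m}$, and $\|(G(X'-X))_{<m}\|_2\le m^5$ almost surely, then $H(X'|X)\le\delta_mm$.

Enlarge $r_0$ so that $r_0\ge16\tau$. By (5), Lemma 2 then applies whenever $r_0\le r\le n$ and $\|(fd)_{<r}\|_\infty\le8\tau$.

An element of $\mathcal D_\ell$ might have weight far below $\delta_\ell\ell$, so Lemma 3 does not directly control such elements. We first show that their freedom is confined to a set of size proportional to their weight.

*Lemma 4:* Let $r_*\ge r_0$ be an integer and $\ell\le n$. The elements of $\mathcal D_\ell$ of weight $\omega$ can be divided into at most $\exp(C\omega r_*^{-0.45}+C\log^2(2\ell))$ classes, where $C$ is absolute. Each class $\mathcal V$ has a *free set* $\mathcal F\subset[0,\ell)$ with $|\mathcal F|\le8r_*\omega$, such that any two distinct elements of $\mathcal V-\mathcal V$ first differ at a position in $\mathcal F$.

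*Proof:* Call $(t,r)$ *light* for $v$ if $t+2r\le\ell$ and $v$ has at most $r^{0.45}$ nonzero entries in $[t,t+2r)$. Parse $[0,\ell)$ from $t=0$ as follows.

- If $(t,r_*)$ is not light, declare $[t,t+r_*)\cap[0,\ell)$ free and advance by $r_*$.
- Otherwise, take the largest $r=2^jr_*$ such that $(t,r_*),(t,2r_*),\dots,(t,r)$ are all light. Declare $[t,t+r)$ forced and advance by $r$.

A class consists of the vectors with the same parse.

For a step of length $r$ starting at $t$, either $t+4r>\ell$, or $[t,t+4r)$ contains more than $r^{0.45}$ nonzero entries. Steps of length $r$ start at least $r$ apart, so there are at most $4\omega r^{-0.45}+4$ of them. This bounds $|\mathcal F|$. A step of length $2^jr_*$ has a prefix-free description of at most $j+2$ bits. Summing over $j$ bounds the number of classes.

Suppose that two elements of $\mathcal V-\mathcal V$ first differ at $t'$ in a forced interval $[t,t+r)$. Let $d$ be their difference on $[t',t'+r)\subset[t,t+2r)$. Then $d$ has weight at most $4r^{0.45}$, and $\|(fd)_{<r}\|_\infty\le8\tau$. This contradicts Lemma 2. ∎

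The next lemma replaces the error $o(\ell)$ by a small multiple of $|\mathcal F|$. A sparse ambiguity defines a random move that preserves the law of the signal. Many randomly shifted moves would then build an ambiguity of positive entropy rate, which Lemma 3 forbids.

*Lemma 5:* Let $\nu$ be as in Lemma 3 and $0<\eta\le1$. There is $C_\eta=C(\eta,\nu,a,\tau)$ such that, for every class $\mathcal V$ and every coupling of $X\sim\nu^{\otimes\ell}$ with a random $v\in\mathcal V$,
$$H(v\mid X+v)\le4\eta|\mathcal F|+C_\eta .$$

*Proof:* Fix $t<\ell$, and put
$$\rho=\ell-t,\quad s=\lfloor\rho/4\rfloor,\quad m=2s,\quad\mathcal F'=(\mathcal F-t)\cap[0,m),\quad\alpha=|\mathcal F'| .$$
Let $\Theta=(v_{<t},(X+v)_{\ge t})$ and $g=H(v_{[t,t+s)}|\Theta)$. We claim that
$$g\le\eta\alpha\qquad\text{if }s\ge s_0(\eta,\nu,a,\tau). \tag{7}$$
If $\alpha=0$, then $v_{<t}$ determines $v_{[t,t+s)}$ by Lemma 4. So assume $\alpha\ge1$.

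*The move.* Let $(X',v')$ be a conditionally independent copy of $(X,v)$ given $\Theta$. The transition $X_{\ge t}\to X'_{\ge t}$ is a Markov kernel that preserves $\nu^{\otimes\rho}$. Its increment is $d=(v-v')_{\ge t}$, and $v-v'$ vanishes before $t$. Hence $\|(fd)_{<\rho}\|_\infty\le4\tau$. By Lemma 4, each entry of $d_{<m}$ outside $\mathcal F'$ is determined by the preceding entries. Also,
$$H(d_{<s}|X_{\ge t})\ge H(d_{<s}|X,v)=g .$$

*Many moves.* Draw $X^0\sim\nu^{\otimes(\rho+s)}$ and independent uniform offsets $\mathbf j=(j_1,\dots,j_k)$ in $[0,s)$, where $k=\lceil\eta s/(4\alpha)\rceil\le m$. Obtain $X^i$ from $X^{i-1}$ by applying the kernel to the coordinates $[j_i,j_i+\rho)$, and call the unshifted increment $d^i$. The chain rule and the Markov property give
$$H(d^1_{<s},\dots,d^k_{<s}\mid X^0,\mathbf j)\ge kg. \tag{8}$$
Given $\mathbf j$, both $X^0$ and $X^k$ have the product law. Their difference $D=(X^k-X^0)_{<m}$ satisfies $\|(GD)_{<m}\|_2\le8\tau km^3\le m^5$ for large $s$. Lemma 3 yields
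$$H(D\mid X^0,\mathbf j)\le\delta_mm. \tag{9}$$

*Separating the moves.* We reconstruct the individual increments from $D$, scanning the positions $u<m$ in increasing order. Call move $i$ free at $u$ if $u-j_i\in\mathcal F'$. The contribution of a move that is not free is determined by its earlier entries. If exactly one move is free, $D_u$ determines its contribution. If several are free, we reveal their contributions, each of which takes at most five values.

The expected number of revealed entries is at most $k(k-1)\alpha^2/s$. Since $j_i+s\le m$, the scan recovers every $d^i_{<s}$. Together with (8) and (9), this gives
$$kg\le\delta_mm+(\log5)\,k(k-1)\alpha^2/s .$$
Thus $g\le(8\delta_m/\eta+\tfrac14\eta\log5)\alpha$, which proves (7).

Finally, start at $t=0$ and repeatedly replace $t$ by $t+s$ while $s\ge\max(s_0,5)$. Each step shrinks $\rho$ to at most $4\rho/5$. Each position therefore lies in at most four of the windows $[t,t+m)$. Sum (7) by the chain rule. The boundedly many remaining entries contribute $C_\eta$. ∎

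We also use reverse hypercontractivity [23, Cor. 1.11] in the following form. Let $\mathsf T$ be the averaging operator that resamples each coordinate of a finite product space independently with probability $\lambda\in(0,1)$. Then every $F\ge0$ satisfies
$$\lambda^{-1}\log\mathbb EF^\lambda\le\mathbb E\log\mathsf TF. \tag{10}$$

*Proof of Theorem 3:* Let $p_*=\min(p,1-p)$. Give the binary law geometric tails:
$$\nu(1+i)=p(1-\vartheta)\vartheta^i,\qquad\nu(-i)=(1-p)(1-\vartheta)\vartheta^i,\qquad i\ge0 .$$
Choose $0<\vartheta\le p_*$ so small that $H(\nu)<a$, and set $\lambda=\vartheta/2$. We write $\nu$ also for its product measure. Realize $x$ as $x_k=\mathbb 1_{\{X_k\ge1\}}$ with $X\sim\nu^{\otimes\ell}$. For a class $\mathcal V$ of weight $\omega$, put
$$F(x)=\sum_{v\in\mathcal V}\frac{\mu(x+v)}{\mu(x)},\qquad Z(X)=\sum_{v\in\mathcal V}\frac{\nu(X+v)}{\nu(X)} .$$
Each summand of $\mathsf TF$ and of $Z$ is a product over the support of $v$. Consider a coordinate with $v_k=1$.

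- If $x_k=0$, its factor in $\mathsf TF$ is $(1-\lambda p)p/(1-p)$, and its factor in $Z$ is at least $p/(1-p)$.
- If $x_k=1$, the two factors are $\lambda p$ and $\vartheta$.

In both cases their ratio is at most $1-\lambda p_*$. The case $v_k=-1$ is symmetric. Therefore $\mathsf TF(x)\le e^{-\lambda p_*\omega}Z(X)$.

Given $X$, draw $v\in\mathcal V$ with probability proportional to $\nu(X+v)$. Since cross-entropy dominates entropy,
$$\mathbb E\log Z=H(X,v)+\mathbb E\log\nu(X+v)\le H(X,v)-H(X+v)=H(v|X+v).$$
With $\kappa=\lambda^2p_*$, inequality (10) and Lemmas 4 and 5 now give
$$\mathbb EF^\lambda\le\exp(-\kappa\omega+32\eta r_*\omega+C_\eta).$$
Choose $r_*$ so that the number of classes is at most $\exp(\kappa\omega/4+C\log^2(2\ell))$. Then choose $\eta$ so that $32\eta r_*\le\kappa/4$. For $\ell\ge r_0$, Lemma 2 forces $\omega>\ell^{0.45}$, and subadditivity gives
$$\mathbb E\Lambda_\ell^\lambda\le e^{C_\eta+C\log^2(2\ell)}\sum_{\omega>\ell^{0.45}}e^{-\kappa\omega/2}.$$
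This has the required form. Smaller values of $\ell$ affect only the constant. ∎

### C. Remarks on Precision and Scope

If $\gamma=e^{-o(b)}$, rounding the measurements to a total of $(1+2\epsilon)NH_p/\log2$ bits satisfies (3) for large $N$. The quantized low frequencies are then an asymptotically optimal source code with a polynomial-time decoder. Moreover, $M=o(N)$ while the sparsity is about $pN$.

The guarantee covers typical signals rather than all signals, and it uses the known zero boundary of the linear convolution. For fixed $p$, the running-time exponent is $O(\epsilon^{-1}\log(2/\epsilon))$. The proof gives no explicit value of $N_0$, and we make no claim about practical block lengths.

## III. Conclusion

For Bernoulli signals, compression ratios in the range (2), and the filters described above, exact super-resolution is possible in polynomial time up to the optimal noise exponent. A sampler designed for the filter cannot improve this exponent. It remains open whether near-linear time suffices, and whether the result extends to dependent signals or to ratios beyond $N^{0.4}$.

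## Appendix A: Proof of Lemma 1

Let $\phi_0=(1-\epsilon/4)\pi$. Since $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$, there is a smooth even $U\ge0$, compactly supported in $(-\phi_0,\phi_0)$, with $\max U<(1+\epsilon)H_p$ and $\frac1{2\pi}\int U=a$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on the support of $U$ and zero outside $(-\phi_0,\phi_0)$. Define
$$\psi(s)=\frac1{2\pi}\int U(\phi)\cos(s\phi)\,d\phi,\qquad q(\zeta)=a+2\sum_{1\le k\le b^{1.1}}\psi(k/b)\zeta^k,\qquad f=(1-\zeta)^2e^{q}.$$
The function $\psi$ is even and Schwartz, with $\psi(0)=a$. Fourier expansion gives $\operatorname{Re}q(e^{-i\theta})=bU(b\theta)+o(1)$ uniformly on $[-\pi,\pi]$.

Multiply the measured Fourier coefficients by $\hat f(\theta)\chi(b\theta)/\hat h(\theta)$, taken as zero where $\chi(b\theta)=0$. Let $y$ be the inverse unitary $P$-point transform. The difference $y-fx$ has three parts.

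*Noise.* Its norm is at most $8e^{b\max U}\|w\|_2/\gamma=o(1)$.

*Wrap-around.* Each entry is at most $\sum_{k>P-N}|f_k|$. On $|\zeta|=1+b^{-1.1}$ we have $|q|=O(b)$, so $|f_k|\le\exp(O(b)-k/(2b^{1.1}))$. As $P-N\ge b^{2.25}$, the sum is $o(1)$.

*Discarded frequencies.* Each entry is at most $\|g\|_1$, where $g$ is the two-sided sequence with $\hat g(\theta)=\hat f(\theta)(1-\chi(b\theta))$. On the support of $\hat g$ we have $|e^q|\le2$. The coefficients of $(1-\zeta)^2\zeta q'(\zeta)$ are the second differences of the truncated sequence $2k\psi(k/b)$, so their absolute sum is $O(1)$. Also $|1-e^{-i\theta}|^2\,b\,|\chi'(b\theta)|=O(1)$. Hence $\hat g$ and $\hat g'$ are bounded uniformly in $b$. The Cauchy–Schwarz inequality gives $\|g\|_1=O(1)$, and (4) follows.

For (5), note that modulo $\zeta^n$,
$$G/f=(1-\zeta)^{-2}\exp\Big(2\sum_{1\le k<n}(a-\psi(k/b))\zeta^k\Big).$$
The coefficients in the exponent have absolute sum $O(n^3/b^2)=o(1)$ by (2). Thus the first $m$ coefficients of $G/f$ have absolute sum at most $2m^2$. ∎

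## Appendix B: Proof of Lemma 2

The function $S=1/G$ is analytic and bounded by one in the unit disc, so multiplication by $S$ is a contraction on $\ell^2$. For any $d\in\mathbb R^r$ and $g=(Gd)_{<r}$, we therefore have
$$Sg=d+\zeta^r\tilde g,\qquad\|\tilde g\|_2\le\|g\|_2. \tag{11}$$
Put $\varphi(s)=d(e^{-s})$ and $s_*=r^{-1/2}$. On the disc $|s-s_*|\le s_*/2$, with $\zeta=e^{-s}$, both $|\zeta|^r$ and
$$|S(\zeta)|=\exp\big(-a(1-|\zeta|^2)/|1-\zeta|^2\big)$$
are at most $e^{-2c\sqrt r}$ for some $c=c(a)>0$. On the same disc, $|g(\zeta)|$ and $|\tilde g(\zeta)|$ are at most $r^5(1-|\zeta|^2)^{-1/2}$. Thus $|\varphi|\le e^{-c\sqrt r}$ there for large $r$.

Let $k_1,\dots,k_\omega$ be the positive indices in the support of $d$. Then $\prod_i(1+k_i^{-1}\partial_s)\varphi=d_0$. Cauchy's estimates at $s_*$ give
$$1\le|d_0|\le(1+2\omega\sqrt r)^\omega e^{-c\sqrt r}.$$
Hence $\omega\ge c'\sqrt r/\log r$, which exceeds $4r^{0.45}$ for large $r$. ∎

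## Appendix C: Proof of Lemma 3

**1) A Gaussian channel of low effective rank.** Let $\mathcal K=L^2([0,2a],e^{-u}du)$, let $J$ be integration from $0$, and put $T=\mathrm{Id}-J$. Then $T^k\mathbf 1$ is the Laguerre polynomial $L_k$. Completeness of these polynomials on $(0,\infty)$ gives
$$\sum_{k\ge0}\langle g,T^k\mathbf 1\rangle^2=\|g\|^2,\qquad g\in\mathcal K, \tag{12}$$
and in particular $\|T\|\le1$. Since $\|J^j\|\le(2a)^j/j!$, the operator $T$ is invertible. Define $A_md=\sum_{k<m}d_kT^{k-m}\mathbf 1$. It has the following properties for large $m$.

(a) $\|A_md\|\le\|(Gd)_{<m}\|_2$.

(b) $\det(\mathrm{Id}+A_m^*A_m)=e^{2am}$.

(c) The columns have norm $e^{O(\sqrt m)}$. They lie within $e^{-\sqrt m}$ of the values of a $\mathcal K$-valued polynomial in $k$ of degree less than $R=\lceil C_1\sqrt m\rceil$, where $C_1=C_1(a)$.

(d) For each $\beta>0$ there is $\delta>0$ such that any $\lceil\delta m\rceil$ consecutive columns lie within $e^{-\sqrt m}$ of a subspace of dimension $\lceil\beta\sqrt m\rceil$.

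For (a), the map $\Pi c=\sum_kc_kT^k\mathbf 1$ is a contraction from $\ell^2$ to $\mathcal K$. The Laplace transform of $e^{-u/2}\sum_kc_kL_k(u)$ is $c(\zeta)/(s+\frac12)$, where $\zeta=(s-\frac12)/(s+\frac12)$. In this variable $S=e^{-2as}$ is a delay by $2a$, so $\Pi(Sg)=0$. Then (11) gives $A_md=-\Pi\tilde g$.

For (b), (12) gives $\mathrm{Id}+A_mA_m^*=T^{-m}(T^{-m})^*$ for all $m$. Deleting the column $T^{-m}\mathbf 1$ leaves $A_{m-1}$. By the rank-one determinant formula, it multiplies the determinant by $1-\|\mathbf 1\|^2=e^{-2a}$.

For (c) and (d), expand $T^i=\sum_j\binom ij(-J)^j$ for $i\in\mathbb Z$. The $j$th term has norm at most
$$(2a(|i|+j))^j/j!^2\le(2ae^2(|i|+j)/j^2)^j .$$
Summing gives the norm bound, and truncating at $j=R$ gives the rest of (c). For (d), apply the expansion with $0\le i\le\delta m$ to the first column of the block, and truncate at $j=\lceil\beta\sqrt m\rceil$.

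Let $\Gamma$ be independent white Gaussian noise on $\mathcal K$. All signals below lie in finite-dimensional subspaces, where the differential entropies are computed. We use the following consequence of (c). Suppose that $\mathbb E\|D\|_2^2\le m^{O(1)}$, and that each unit linear functional of $A_mD$ can be estimated from $Y$ with mean square error $m^{O(1)}$. Then
$$I(D;A_mD+\Gamma\mid Y)=O(\sqrt m\log m). \tag{13}$$
To see this, apply the Gaussian entropy bound coordinatewise, in a basis adapted to the subspace of dimension at most $R$ given by (c). Each coordinate in that subspace contributes $O(\log m)$, and all the others together contribute $o(1)$.

**2) Reduction to an information rate.** Let $X$ have i.i.d. entries with law $\nu$. Put $Y=A_mX+\Gamma$ and $I_m=I(X_{<m};Y)$. For $s\le m$, let $W=A_sX_{<s}+\Gamma'$ with independent noise $\Gamma'$. The chain rule gives $I(X_{<s};Y)=I_m-I_{m-s}$. Moreover,
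$$T^{m-s}Y=A_sX_{<s}+\sum_{s\le k<m}X_kT^{k-s}\mathbf 1+T^{m-s}\Gamma .$$
By (12), the last two terms have total variance at most $\operatorname{Var}\nu+1$ in each unit direction. Hence (13) bounds $I(X_{<s};W|Y)$, and
$$0\le I(X_{<s};Y|W)=I_m-I_{m-s}-I_s+O(\sqrt s\log s). \tag{14}$$
This approximate superadditivity shows that $\iota=\lim I_m/m$ exists. Clearly $\iota\le H(\nu)$.

It suffices to prove $\iota=H(\nu)$. Indeed, for $X,X'$ as in the lemma and $D=X'-X$,
$$H(X'|X)\le H(X'|A_mX'+\Gamma)+I(D;A_mD+\Gamma|X)\le mH(\nu)-I_m+O(\sqrt m\log m),$$
by (a) and (13). So suppose that $\iota<H(\nu)$. We will deduce $\iota\ge a$, a contradiction.

**3) A test signal with little information.** Fix integers $B,Q,k\ge3$, and let $m=BQs$ with $s\to\infty$. Put
$$E=\bigcup_{0\le i<Q}[iBs,iBs+s),\qquad\sigma=\sqrt k,\qquad s'=\lfloor s/\log k\rfloor .$$
In each block of $E$, place $k$ independent copies of $X_{<s-s'}$. Give each copy an independent uniform offset in $\{0,\dots,s'\}$ and its own observation $W$, formed with $A_{s-s'}$. Let $V=\sum_iV^i$ be the sum of all placed copies. Let $\Omega$ collect the offsets and observations. The copies are independent given $\Omega$.

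Take $Y$ independent of all this. Adding an independent vector cannot decrease differential entropy. Together with the chain rule and data processing, this gives
$$I(V;A_mV+\Gamma|\Omega)\le I_m+I(V;A_mV+Y|\Omega)\le I_m+\sum_iI(V^i;A_mV^i+Y|\Omega).$$
For a copy starting at $j$, reveal the input symbols of $Y$ up to the end of that copy. Its term is then bounded by the quantity in (14), with $(m-j,s-s')$ in place of $(m,s)$. This is $o(m)$, because $\max_{l\le m}|I_l-\iota l|=o(m)$. There are only $Qk$ copies, so
$$I(V;A_mV+\Gamma|\Omega)\le\iota m+o(m). \tag{15}$$

**4) A lower bound for the same information.** For $E'\subset[0,m)$, let $A_{E'}$ consist of the corresponding columns of $A_m$. Define
$$\Delta(E')=\tfrac12\log\det(\mathrm{Id}+\sigma^2A_{E'}^*A_{E'}),\qquad r_t=\Delta(E_{\ge t})-\Delta(E_{>t})\quad(t\in E).$$
Give the receiver, in addition, $V$ on $E$ in independent white noise of variance $\sigma^2$. This adds at most $\frac12|E|\log(1+\operatorname{Var}\nu)$ to the information. The two observations are equivalent to $V+\Xi$, where $\Xi$ is Gaussian with inverse covariance $\sigma^{-2}\mathrm{Id}+A_E^*A_E$.

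By Cramer's rule, the standard deviation of $\Xi_t$ given its predecessors is $\sigma_t=\sigma e^{-r_t}$. Let $\mathcal G_t$ consist of $\Omega$ and the entries of all copies before position $t$. With $\xi$ standard normal, conditioning in the chain rule for differential entropy gives
$$I(V;V+\Xi|\Omega)\ge\sum_{t\in E}I(V_t;V_t+\sigma_t\xi\mid\mathcal G_t). \tag{16}$$
Rounding shows that each term is at least $H(V_t|\mathcal G_t)-\log^+\sigma_t-O(1)$.

Call $t$ interior if it is not among the first or last $s'$ positions of its block. For a copy of length $l=s-s'$,
$$H(X_{[i,l)}|X_{<i},W)=(l-i)H(\nu)-I_{l-i}.$$
Averaging over the offset and telescoping, we find that the entry of a copy at an interior $t$ has conditional entropy $H(\nu)-\iota+o(1)$ given $\mathcal G_t$. By Fano's inequality and the finite variance of $\nu$, its best guess fails with probability at least some $q_0>0$. The constant $q_0$ does not depend on $B$, $Q$ or $k$.

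Let $q_1,\dots,q_k\in[0,1]$ be the conditional failure probabilities of the $k$ copies. They are independent, with means at least $q_0$. The Kolmogorov–Rogozin inequality [24] states that a sum of independent integer variables with largest atoms $1-q_i$ has largest atom $O((1+\sum q_i)^{-1/2})$. Also,
$$\mathbb E\frac1{1+\sum q_i}=\int_0^1\prod_i\mathbb Eu^{q_i}\,du\le\int_0^1e^{-kq_0(1-u)}du\le\frac1{kq_0}.$$
Jensen's inequality now gives $H(V_t|\mathcal G_t)\ge\log\sigma-O(1)$.

Each interior term of (16) is therefore at least $\min(r_t,\log\sigma)-O(1)$. The other $2Qs'$ terms are nonnegative, and $2Qs'\log\sigma\le|E|=m/B$. Combining this with (15),
$$\iota m+o(m)\ge\sum_{t\in E}\min(r_t,\log\sigma)-C_2m/B, \tag{17}$$
where $C_2$ does not depend on $B$, $Q$ or $k$.

**5) The determinants.** Fix $\eta>0$ and choose $B\ge C_2/\eta$. Let $\mathsf M_{E'}=(\sum_{t\in E'}t^{i+j})_{0\le i,j<R}$. By (c), there is an operator $\Psi$, independent of $E'$, such that whenever $|E'|\ge R$,
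$$\Delta(E')=\tfrac12\log\det\mathsf M_{E'}+\tfrac12\log\det(\mathsf M_{E'}^{-1}+\sigma^2\Psi^*\Psi)+o(1).$$
The second term decreases as $E'$ grows. So, uniformly for such $E'\subset E''$,
$$\Delta(E'')-\Delta(E')\le\tfrac12\log\frac{\det\mathsf M_{E''}}{\det\mathsf M_{E'}}+o(1). \tag{18}$$

*The set $E$ carries almost the full determinant.* By the Cauchy–Binet formula, $\det\mathsf M_{E'}$ is the sum of $\prod_{i<j}(t_i-t_j)^2$ over the $R$-subsets of $E'$. There are $e^{o(R^2)}$ such subsets. The unit interval has transfinite diameter and logarithmic capacity $1/4$ [25]. Hence
$$\det\mathsf M_{[0,m)}\le(m/4)^{R(R-1)}e^{o(R^2)}.$$

Choose a continuous probability density on $[0,1]$ whose mean of $\log|u-u'|$ over independent pairs is close to $\log(1/4)$. Restrict it to the intervals of $E/m$ and renormalize. As $Q\to\infty$ with $B$ fixed, these densities stay bounded and converge weakly to the original one, so their means converge too.

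For fixed large $Q$, take $R$ equally spaced quantiles of the restricted density, multiply them by $m$, and round into $E$. Their spacing is at least a constant times $m/R\to\infty$, so rounding and near-diagonal pairs change the normalized logarithm of the product by $o(1)$. This single subset shows that $\det\mathsf M_E\ge e^{-\eta R^2/C_1^2}\det\mathsf M_{[0,m)}$ for large $Q$ and then large $s$. Fix such a $Q$. By (b) and (18),
$$\sum_{t\in E}r_t=\Delta(E)\ge(a-\eta)m. \tag{19}$$

*Truncating the $r_t$ loses little.* Take $\beta>0$, a corresponding $\delta<1/(BQ)$ from (d), and $l=\lceil\delta m\rceil$. The function $\Delta$ is submodular. So the sum of $r_t$ over the last $l$ positions of a block is at most $\Delta$ of those positions. By (c) and (d), this is $O(\beta m)+o(m)$, with a constant depending only on $a$. Choose $\beta$ so that the $Q$ block ends contribute at most $\eta m+o(m)$ in total.

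For every other $t\in E$, we have $[t,t+l)\subset E$. The monic discrete Chebyshev polynomial of degree $j$ on $l$ consecutive integers has squared norm $c_j\prod_{i=-j}^j(l+i)$, with $c_j$ independent of $l$ [26, Sec. 2.8]. The moment determinant is the product of these squared norms over $j<R$. Submodularity and (18) therefore give
$$r_t\le\Delta([t,t+l))-\Delta([t+1,t+l))\le\frac12\sum_{j<R}\log\frac{l+j}{l-1-j}+o(1)\le\frac{C_1^2}{\delta}$$
for large $s$. This bound does not depend on $k$. Choose $k$ last, with $\log\sigma\ge C_1^2/\delta$. Then the minimum in (17) equals $r_t$ outside the block ends.

Letting $s\to\infty$ in (17) and (19) gives $\iota\ge a-3\eta$. As $\eta$ is arbitrary, $\iota\ge a>H(\nu)$, which is the required contradiction. ∎
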